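# TWO-POINT TESTS DETERMINE HOW WELL A REWARD CAN BE LEARNED: DIMENSION-FREE ERROR BOUNDS AND FLOORS FOR EVERY COMPARISON DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) bounds the error of a Bradley–Terry reward model by an effective resistance, in an unquantified regime where the likelihood is nearly quadratic. A factor $\sqrt{d\log(1/\delta)/\kappa}$ between the upper and lower bounds is left open. We give a theory that needs no such regime. For every fixed set of comparisons and every sample size, one estimator recovers a reward contrast to within Le Cam's two-point modulus at the true reward, evaluated at level $C(1+\log(1/\delta)+\|\theta^\star\|^2)$. There is no burn-in or leverage condition, and the level involves neither the dimension, the number of labels nor the curvature constant $\kappa$. The same modulus at level $c\log(1/\delta)$ gives lower bounds for all procedures, and the term $\|\theta^\star\|^2$ is necessary. For Euclidean error we close the gap up to absolute constants whenever the local minimax error is below a constant. That error is then $(\operatorname{tr}F^{-1}+\log(1/\delta)/\lambda_{\min}(F))^{1/2}$, where $F$ is the Fisher information, and maximum likelihood attains it. The general estimator is not claimed to be computationally efficient.

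## 1 INTRODUCTION

A reward model is fitted to a fixed list of comparisons, and one would like to know how accurately that list determines each score. For rewards linear in $d$ features, Anonymous (2026, Theorems 3 and 4) answers with a feature-weighted Laplacian. Its resistances bound the error at each response, and its smallest eigenvalue appears in both an upper and a lower bound on Euclidean error. The upper bounds neglect the remainder of a quadratic expansion. The standard condition that controls this remainder for a single score requires at least $d^2$ labels (Jun et al., 2021), whereas the audited samples can have fewer labels than features.

**Finding** If two rewards produce nearly the same distribution of labels, no procedure can resolve their disagreement about a score. Up to an additive $\|\theta^\star\|^2$ in the confidence level, this is the only obstruction. The statement covers single comparisons, saturated comparisons and separable data.

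Table 1: What changes. Features are scaled to norm at most one.

| Question | Anonymous (2026) | This paper |
|---|---|---|
| When does the pointwise bound hold? | When a quadratic expansion is accurate | For every design and sample size |
| What sets the error of one score? | Resistance and worst-case curvature | The two-point modulus at the true reward |
| How far apart are the Euclidean bounds? | $\sqrt{d\log(1/\delta)/\kappa}$ | An absolute constant, for errors below a constant |

**Why the expansion can be avoided** The best test between two rewards depends on their margins, which are unknown. Guessing every margin is expensive. However, a guess needs to be accurate only on the comparisons that its own test uses. We show that a random perceptron walk, run without labels, produces such a guess with a probability that depends only on the norms of the two rewards. Averaging the resulting tests gives a confidence set whose width is bounded deterministically.

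**Contributions**

1. **An error bound for every design** (Theorem 1). It bounds each contrast by the two-point modulus and each quadratic loss by a trace plus a deviation term.
2. **The local Euclidean rate** (Theorems 2 and 3(b)). The bounds agree in their dependence on dimension, confidence and curvature.
3. **What cannot be improved** (Theorem 3). The modulus is a floor, the norm term is necessary, and the trace rate fails under a margin bound alone.

## 2 RELATED WORK

**Graph structure and covariates** With one parameter per item, topology-dependent rates are due to Shah et al. (2016) and Hendrickx et al. (2020), among others. Yang & Ma (2026) give recent entrywise guarantees on general graphs. With features, Li & Xu (2026) prove a trace lower bound. They show that maximum likelihood attains it up to logarithms, above a threshold involving the dynamic range and the coherence of the design. Theorem 2 follows their plan of expanding the score and localising. A fourth-moment estimate removes the logarithms and the dynamic range, and the only condition left is that the rate itself be small.

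**Confidence bounds in logistic regression** The general bounds of Faury et al. (2020) and Zhu et al. (2023) pay $\sqrt d$ on a single contrast. Chardon et al. (2026) show that the worst-case likelihood-ratio threshold is $d\log(en/d)+\log(1/\delta)$ for $n\ge d\ge3$. Jun et al. (2021) remove the dimension from the width when every Fisher leverage is below about $1/d$, and Mason et al. (2022) relate that condition to the bias of maximum likelihood. Bae & Lee (2026) obtain dimension-free widths on samples assembled by their bandit algorithm. Closest in form is the interval stated by Kayal et al. (2025) for a penalised kernel fit, whose multiplier also adds a norm term to a confidence term. It uses worst-case curvature constants. The width in Theorem 1 adapts to the true reward and is the function that appears in the lower bound.

**Moduli of continuity** Two-point bounds are known to be attainable for functionals linear in the distribution or in the mean parameter, under convexity in that parameter (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009; Polyanskiy & Wu, 2019). A reward contrast is linear in the *natural* parameter, and the corresponding set of means is generally not convex. Theorems 1 and 3(c) determine the worst-case cost of this difference.

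**Borrowed tools** Confidence sets from mixtures of likelihood ratios go back to Robbins (1970). Lemma 4 uses the progress argument of Novikoff (1962). Zhang (2002) turned such arguments into covers with a factor $\log n$, which our random walk avoids. The Gaussian changes of measure are standard in PAC-Bayes analysis (Langford & Shawe-Taylor, 2002; Catoni & Giulini, 2017), and the lognormal correction in Lemma 5 is the corrected-score device of Nakamura (1990). Theorem 3 uses Le Cam's and Assouad's methods and an incidental-parameter example in the tradition of Neyman & Scott (1948).

## 3 SETUP: THE DESIGN AND ITS MODULUS

**Data and model** Comparison $i\le n$ involves two responses whose features differ by a fixed vector $x_i$. Repeated comparisons are listed separately. The labels are independent, with $y_i\sim\mathrm{Bernoulli}(\sigma(\langle x_i,\theta^\star\rangle))$ and $\sigma(z)=1/(1+e^{-z})$. We scale the features so that $\|x_i\|\le1$. Unmarked norms are Euclidean, $\|h\|_M^2=h^\top Mh$, and $c,C$ are positive absolute constants that may change between lines.

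**The Laplacian and the gauge** The count-weighted Laplacian and the Fisher information are

$$L=\sum_i x_ix_i^\top,\qquad F(\theta)=\sum_i\sigma'(\langle x_i,\theta\rangle)\,x_ix_i^\top. \tag{1}$$

Only the projection of $\theta^\star$ on the span of the $x_i$ is identifiable. We call that span $\mathbb R^d$, so that $L\succ0$. For a response $v\in V$, let $a_v$ be its feature vector minus the mean feature of its component in the comparison graph. Its centred reward is $\langle a_v,\theta^\star\rangle$ and its resistance is $R(v)=a_v^\top L^{-1}a_v$.

**Curvature** Let $\Theta$ be any known compact convex set containing $\theta^\star$. Put $B=\max_{\theta\in\Theta,\,i}|\langle x_i,\theta\rangle|$ and $\kappa=\sigma'(B)$. Norm balls are allowed, and so is the bounded-margin class of Anonymous (2026).

**The modulus** With $P_\theta$ the law of the labels, the Bhattacharyya distance is

$$D(\theta,\theta')=-\log\sum_y\sqrt{P_\theta(y)P_{\theta'}(y)}. \tag{2}$$

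Let $H(t)$ be the set of differences $\theta_1-\theta_0$ with $\theta_0,\theta_1\in\Theta$ and $D(\theta_0,\theta_1)\le t$. The *two-point modulus* of a contrast $a$ at $\theta$ is

$$\omega_\theta(a,t)=\max\big\{|\langle a,h\rangle| : h\in H(t),\ D(\theta,\theta+h)\le t\big\}. \tag{3}$$

Its maximum over $\theta\in\Theta$ is the usual global modulus, $\max_{h\in H(t)}|\langle a,h\rangle|$. Appendix A shows that, for $\theta\in\Theta$,

$$\omega_\theta(a,t)\le\sqrt{8t\,a^\top M^{-1}a}\qquad\text{for both}\quad M=\kappa L\quad\text{and}\quad M=\frac{F(\theta)}{(1+B)^2}. \tag{4}$$

## 4 WHAT TWO-POINT TESTS DECIDE

We state and interpret the results here and prove them in Appendix A.

### 4.1 How accurately a score can be recovered, on any design

**Theorem 1 (Upper bounds without burn-in).** *Fix the design, $\Theta$, $\delta\in(0,1)$, contrasts $a_1,\dots,a_m$ and a matrix $\Sigma\succeq0$. There is an estimator $\tilde\theta$ with the following property. For every $\theta^\star\in\Theta$, set $t=1+\log(1/\delta)+\|\theta^\star\|^2$. With probability at least $1-\delta$,*

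$$|\langle a_j,\tilde\theta-\theta^\star\rangle|\le\omega_{\theta^\star}\big(a_j,\ C(t+\log m)\big)\quad\text{for all }j, \tag{5}$$

*and, for both choices of $M$ in Eq. 4 at $\theta^\star$,*

$$\|\tilde\theta-\theta^\star\|_\Sigma^2\le C\big(\operatorname{tr}\Gamma+t\,\lambda_{\max}(\Gamma)\big),\qquad\Gamma=\Sigma^{1/2}M^{-1}\Sigma^{1/2}. \tag{6}$$

*There is also a confidence set that contains $\theta^\star$ on the same event. All its points then obey Eqs. 5 and 6, with $\|\theta^\star\|$ in $t$ replaced by $S=\max_{\theta\in\Theta}\|\theta\|$.*

In words: the error in a score is at most the amount by which a hard-to-detect perturbation of the true reward can move it. The estimator does not need to know $\|\theta^\star\|$.

Taking the contrasts $a_v$ and applying Eq. 4 gives, for all responses at once,

$$|\langle a_v,\tilde\theta-\theta^\star\rangle|^2\le C\Big(\log\frac{2|V|}{\delta}+\|\theta^\star\|^2\Big)\min\Big\{\frac{R(v)}{\kappa},\ (1+B)^2\,a_v^\top F(\theta^\star)^{-1}a_v\Big\}. \tag{7}$$

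The first entry of the minimum gives the resistance bound of Anonymous (2026), with one extra term that makes it valid at every sample size. The second replaces $1/\kappa$, which is exponential in $B$, by the true Fisher information and a quadratic factor. Eq. 5 needs neither factor.

### 4.2 How fast the whole parameter is recovered

Define

$$r_\delta(\theta)^2=\operatorname{tr}F(\theta)^{-1}+\frac{\log(1/\delta)}{\lambda_{\min}(F(\theta))}. \tag{8}$$

**Theorem 2 (Euclidean error of maximum likelihood).** *For any design, $\theta^\star\in\mathbb R^d$ and $\delta\in(0,1)$ with $r_\delta(\theta^\star)\le c$, with probability at least $1-\delta$ the unconstrained maximum likelihood estimator $\hat\theta$ exists and satisfies $\|\hat\theta-\theta^\star\|\le C\,r_\delta(\theta^\star)$.*

In words: as soon as the Fisher information predicts a small error, the ordinary fit achieves it. No bound on the margins or on $\|\theta^\star\|$ is assumed.

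### 4.3 No procedure does better: four lower bounds

**Theorem 3 (Lower bounds).** *Let $\delta\le1/100$ and $t_\delta=\frac12\log\frac1{7\delta}$. Parts* (a) *and* (b) *hold for every design. Parts* (c) *and* (d) *hold for all $d$ above an absolute constant.*

(a) *At some point of $\Theta$, any estimator of $\langle a,\theta\rangle$ errs by at least $\frac12\max_{\theta\in\Theta}\omega_\theta(a,t_\delta)$ with probability greater than $\delta$. If $\Theta=-\Theta$, any interval with coverage $1-\delta$ on $\Theta$ has, at every $\theta\in\frac12\Theta$, length at least $\frac14\omega_\theta(a,t_\delta)$ with probability greater than $\delta$.*

(b) *Let $\theta_0\in\mathbb R^d$ and $\rho=\min\{1,r_\delta(\theta_0)\}$. At some parameter within distance $\rho$ of $\theta_0$, any estimator has Euclidean error at least $c\rho$ with probability greater than $\delta$.*

(c) *There is a path graph with $d$ comparisons, $L=I$, and a response $v$ with $R(v)\le d$, such that any estimator of $\langle a_v,\theta\rangle$ errs by at least $cd$ with probability at least $1/3$ at some $\theta\in[0,1]^d$.*

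(d) *Every matrix $0\prec L\preceq I$ is the Laplacian of a design on which any estimator has Euclidean error at least $c\sqrt{d/\lambda_{\min}(L)}$, with probability at least $1/3$, at some parameter with all margins in $[0,1]$.*

In words: the quantities in the upper bounds are also floors, and the qualifications in Theorems 1 and 2 cannot simply be dropped.

For one contrast, part (a) and Eq. 5 evaluate the same function at two levels. These levels are within an absolute factor when $\log(1/\delta)\ge S^2$. In general, repeating every comparison multiplies $D$ by the number of repetitions. With $O(1+S^2/\log(1/\delta))$ repetitions, our interval is therefore within a factor 8 of the floor for the original data, at every $\theta\in\frac12\Theta$ when $\Theta$ is symmetric.

Part (b) matches Theorem 2, because $F$ changes by at most a factor $e$ within unit distance of $\theta_0$.

In part (c), take $\Theta=[-1,1]^d$. Eq. 4 gives $\omega_\theta(a_v,T)\le C\sqrt{Td}$, so any valid level $T$ is at least of order $d$, while $\|\theta\|^2\le d$. Hence $\|\theta^\star\|^2$ in Theorem 1 cannot be replaced by a nondecreasing function of smaller order. The example also shows that the resistance bound without this term, which would give $O(\sqrt{d\log d})$, fails for every estimator unless the design is restricted.

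## 5 DISCUSSION

**What the results say about the diagnostic** For rewards of bounded norm, Eq. 7 justifies effective resistance as a guarantee at any budget. The sharper quantity is the modulus, which also accounts for saturated comparisons. For Euclidean error, the right summary is Eq. 8 once it is small. Under a margin bound alone, Theorem 3(d) shows that the factor $\sqrt d$ can occur whatever the shape of the spectrum.

**Limitations and scope** The estimator of Theorem 1 averages over a large family of tests. We give no polynomial-time implementation and have not optimised the constants. The norm term is necessary in the worst case but need not be on a given design, so graph-specific bounds can be better when $\|\theta^\star\|^2$ is of order $|V|$. The local Euclidean rate is determined only when it is below a constant; above that, Eq. 6 is an upper bound that we do not claim is sharp. All results assume a correctly specified model and comparisons chosen independently of the labels.

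## A PROOFS

Theorem 1 rests on two lemmas. The first guesses the margins, and the second turns a guess into a test for one comparison. Proposition 6 assembles these tests.

Let $A(z)=\log(1+e^z)$, so that $A'=\sigma$. Since $|\sigma''|\le\sigma'$, we have $\sigma'(z+u)\le e^{|u|}\sigma'(z)$, which we use throughout. Define

$$\begin{aligned}G(z,u;f)&=\tfrac12\big[A(z)+A(z+u)-A(z+f)-A(z+u-f)\big]\\&=\tfrac12f(u-f)\int_0^1\!\!\int_0^1\sigma'\big(z+\alpha f+\beta(u-f)\big)\,d\alpha\,d\beta.\end{aligned} \tag{9}$$

This function is concave in $f$, vanishes at $f=0$, and is unchanged when all three arguments change sign. With $z_i=\langle x_i,\theta\rangle$ and $u_i=\langle x_i,h\rangle$, direct computation gives $D(\theta,\theta+h)=\sum_iG(z_i,u_i;u_i/2)$. Thus

$$D(\theta,\theta+h)=\sum_ik(z_i,u_i)\,u_i^2,\qquad k(z,u):=\tfrac18\int_0^1\!\!\int_0^1\sigma'\big(z+\tfrac{\alpha+\beta}{2}u\big)\,d\alpha\,d\beta, \tag{10}$$

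and

$$k(z,u)\le e^{|z-\zeta|+|u-\Delta|}\,k(\zeta,\Delta). \tag{11}$$

*Proof of Eq. 4.* For a pair of points in $\Theta$, every weight in Eq. 10 is at least $\kappa/8$. So $h\in H(t)$ implies $\kappa\|h\|_L^2\le8t$. It also implies $|u_i|\le2B$, whence

$$k(z_i,u_i)\ge\tfrac18\sigma'(z_i)\Big(\int_0^1e^{-\alpha B}d\alpha\Big)^2\ge\frac{\sigma'(z_i)}{8(1+B)^2}.$$

Every $h$ in Eq. 3 therefore has $\|h\|_M^2\le8t$ for both choices of $M$. Apply Cauchy–Schwarz. □

### Guessing the margins

**Lemma 4 (Random perceptron).** *Let $b_1,\dots,b_N$ be vectors of norm at most one in a Euclidean space, and let $\eta\in(0,1]$. Assign to each point $\xi$ an arbitrary probability vector $\mu_\xi$ on $\{1,\dots,N\}$. Call $\xi$ good for $p$ if*

$$\sum_j\mu_\xi(j)\big(e^{12|\langle b_j,p-\xi\rangle|}-1\big)\le\eta.$$

*There is a countably supported distribution $\Lambda$ such that $\Lambda\{\xi\text{ good for }p\}\ge\frac12e^{-C_\eta\|p\|^2}$ for every $p$. The constant $C_\eta$ depends only on $\eta$.*

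*Proof.* Define $\gamma,\beta$ by $e^{12\gamma}=1+\eta/2$ and $e^\beta=64/\eta$. Consider a walk that stops at its current point $\xi$ with probability $1/2$. Otherwise it draws $j\sim\mu_\xi$, draws a nonzero integer $l$ with probability $2^{-|l|-1}$, and moves to $\xi+l\gamma b_j$. Let $\Lambda$ be the law of its final point when started at $0$.

Fix $p$, and let $\rho(\xi)$ be the probability of ending at a good point when started at $\xi$. We prove

$$\rho(\xi)\ge\tfrac12\exp\big(-\beta\|p-\xi\|^2/\gamma^2\big)$$

by induction on $\lfloor\|p-\xi\|^2/\gamma^2\rfloor$. The bound holds at good points. These include all $\xi$ with $\|p-\xi\|<\gamma$, which settles the base case.

Suppose $\xi$ is not good. Put $r_j=\langle b_j,p-\xi\rangle$ and $l_j=\lfloor|r_j|/\gamma\rfloor$. Indices with $l_j=0$ contribute at most $\eta/2$ to the defining sum. The others have $e^{12|r_j|}\le2^{l_j+1}\le4^{l_j}$, so

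$$\sum_{l_j\ge1}\mu_\xi(j)\,4^{l_j}\ge\eta/2.$$

The move with index $j$ and $l=\operatorname{sign}(r_j)l_j$ reduces the squared distance to $p$ by at least $2l_j\gamma|r_j|-l_j^2\gamma^2\ge l_j^2\gamma^2$. By induction, $\rho(\xi)$ is at least the claimed bound multiplied by

$$\sum_{l_j\ge1}\tfrac14\,\mu_\xi(j)\,2^{-l_j}e^{\beta l_j^2}\ \ge\ \frac14\cdot\frac8\eta\sum_{l_j\ge1}\mu_\xi(j)\,4^{l_j}\ \ge\ 1.$$

Take $\xi=0$ and $C_\eta=\beta/\gamma^2$. □

### Testing one comparison

**Lemma 5 (A test from a rough guess).** *There is an absolute $C_0\ge1$ with the following property. Fix real $\zeta,\Delta,w$ with $|w-\Delta|\le1$, and fix $\tau\in[0,1]$ and $s\in(0,\frac12]$. Put $k=k(\zeta,\Delta)$. There is a bounded continuous function $f$ on $\mathbb R^2$ such that, for all $z,u$ and independent $Z\sim\mathcal N(z,\tau)$, $Z'\sim\mathcal N(z+u,\tau)$,*

$$\mathbb E\,G\big(z,u;f(Z,Z')\big)\ge s\,kwu-C_0\,s\,kw^2\big(s+e^{6\epsilon}-1\big), \tag{12}$$

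*where $\epsilon=|z-\zeta|+|u-\Delta|$.*

*Proof.* By the sign symmetry of $G$ and $k$, assume $w\ge0$.

*Case $|\Delta|\le2$.* Set

$$\tilde f=2skw\,(1+e^{-Z-\tau/2})(1+e^{Z'-\tau/2}),\qquad f=\min\{\tilde f,1\}.$$

Then $\mathbb E\tilde f=2skw(1+e^{-z})(1+e^{z+u})$. Also

$$J:=\sigma(z+u)-\sigma(z)=\frac{e^u-1}{(1+e^{-z})(1+e^{z+u})},$$

so $\frac12J\,\mathbb E\tilde f=skw(e^u-1)\ge skwu$.

Let $\bar\sigma=e^{3+\epsilon}\sigma'(\zeta)$. It bounds $\sigma'$ within unit distance of the segment from $z$ to $z+u$. In particular $|J|\le\bar\sigma|u|$. We have $\partial_fG=J/2$ at $f=0$, and $\partial_f^2G\ge-\bar\sigma$ on $[0,1]$. Using $0\le\tilde f-f\le\tilde f^2$,

$$G(z,u;f)\ge\tfrac12Jf-\tfrac12\bar\sigma f^2\ge\tfrac12J\tilde f-\tfrac12\bar\sigma(1+|u|)\tilde f^2.$$

Each of the two independent factors of $\tilde f$ has second moment at most $e^\tau$ times its squared mean. Since $(1+e^{-z})(1+e^{z+u})\le e^{2+2\epsilon}/\sigma'(\zeta)$, it follows that

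$$\mathbb E\tilde f^2\le Cs^2k^2w^2e^{4\epsilon}/\sigma'(\zeta)^2.$$

Finally, $1+|u|\le3e^\epsilon$ and $k\le e^2\sigma'(\zeta)/8$. Combining these bounds gives $\mathbb EG\ge skwu-Cs^2kw^2e^{6\epsilon}$. Eq. 12 follows because $se^{6\epsilon}\le s+e^{6\epsilon}-1$.

*Case $|\Delta|>2$.* Now $\Delta>2$ and $\Delta/2\le w\le2\Delta$. Take the constant $f=s\Delta$. By Eq. 9, $G(z,u;\Delta/2)=k\Delta(2u-\Delta)\varrho$ for some $\varrho\in[e^{-\epsilon},e^\epsilon]$. Since $2u-\Delta\ge\Delta(1-\epsilon)$, concavity gives

$$G(z,u;s\Delta)\ge2s\,G(z,u;\Delta/2)\ge2sk\Delta^2(1-2\epsilon e^\epsilon).$$

On the other hand, $kwu\le2k\Delta^2(1+\epsilon)$. Hence

$$G(z,u;s\Delta)-skwu\ge-6sk\Delta^2\epsilon e^\epsilon\ge-24skw^2(e^{2\epsilon}-1).\qquad\square$$

### Assembling the tests

For $p=(\theta,h)\in\mathbb R^{2d}$ write $z_i(p)=\langle x_i,\theta\rangle$ and $u_i(p)=\langle x_i,h\rangle$. For $f\in\mathbb R^n$ let $G_p(f)=\sum_iG(z_i(p),u_i(p);f_i)$. The set $K=\{(\theta,h):\theta,\theta+h\in\Theta\}$ is compact and convex.

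**Proposition 6 (One random test for all pairs).** *For each $a\in\mathbb R^d$ and $T>0$ there is a distribution $\Pi_{a,T}$ on $\mathbb R^n$ such that every $p=(\theta,h)\in K$ with $\langle a,h\rangle>\omega_\theta(a,8T)$ satisfies*

$$\int e^{G_p(f)}\,\Pi_{a,T}(df)\ge\tfrac12\exp\big(cT-C\|p\|^2\big).$$

*Proof.* Fix $s=1/(4C_0)$ and write $\psi(\theta,h)=\langle a,h\rangle$.

*Construction.* For a guess $\xi\in\mathbb R^{2d}$, put $\zeta_i=z_i(\xi)$, $\Delta_i=u_i(\xi)$ and $k_i=k(\zeta_i,\Delta_i)$. Define

$$q(p,p')=\sum_ik_iu_i(p)u_i(p'),\qquad q(p)=q(p,p),\qquad\epsilon_i(p)=|z_i(p)-\zeta_i|+|u_i(p)-\Delta_i|.$$

Let $Q$ be the set of $p$ with $|z_i(p)-\zeta_i|\le1$ and $|u_i(p)-\Delta_i|\le1$ for all $i$. The following objects depend on the guess, and not on the pair to be tested.

1. If $K\cap Q\cap\{q\le T\}$ is nonempty, let $p^\circ$ maximise $\psi$ on it, and set $K_+=\{p\in K:\psi(p)>\psi(p^\circ)\}$. Otherwise set $K_+=K$. In both cases $q>T$ on $K_+\cap Q$.

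2. If $K_+\cap Q$ is nonempty, let $\bar p$ minimise $q$ on its closure. Then $\bar p\in Q$ and $q(\bar p)\ge T$. First-order optimality gives $q(\bar p,p)\ge q(\bar p)$ on $K_+\cap Q$. Set $K_-=\{p\in K_+:q(\bar p,p)<q(\bar p)\}$. If $K_+\cap Q$ is empty, set $K_-=K_+$. In both cases $K_-$ is convex and disjoint from $Q$.

3. The image of $K_-$ under $p\mapsto(z_i(p)-\zeta_i,\,u_i(p)-\Delta_i)_{i\le n}$ is convex and misses $[-1,1]^{2n}$. By separation, some linear functional of unit $\ell_1$ norm is at least $1$ on this image. Let $\nu_i$ be the sum of the absolute values of its two coefficients for comparison $i$. Then $\nu$ is a probability vector, and $\sum_i\nu_i\epsilon_i(p)\ge1$ for all $p\in K_-$.

4. Define two more probability vectors by $\nu_i^\circ=k_iu_i(p^\circ)^2/q(p^\circ)$ and $\bar\nu_i=k_iu_i(\bar p)^2/q(\bar p)$. Use the uniform vector if either is undefined.

5. For $W,W'\in\mathbb R^d$, define $f^\xi(W,W')\in\mathbb R^n$ as follows. Its $i$th coordinate is the function of Lemma 5 with parameters $\zeta_i$, $\Delta_i$, $w=u_i(\bar p)$, $\tau=\|x_i\|^2$ and $s$, evaluated at $(\langle x_i,W\rangle,\langle x_i,W'\rangle)$. If $\bar p$ is undefined, set $f^\xi=0$.

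Apply Lemma 4 with $\eta=s/3$ to the $2n$ vectors $(x_i,0)$ and $(0,x_i)$, giving each of the two mass $(\nu_i+\nu_i^\circ+\bar\nu_i)/6$. Let $\Pi_{a,T}$ be the law of $f^\xi(W,W')$ for independent $\xi\sim\Lambda$ and $W,W'\sim\mathcal N(0,I)$.

*Analysis.* Fix $p=(\theta,h)$ as in the statement and a guess $\xi$ that is good for $p$. Write $\epsilon_i=\epsilon_i(p)$. The inequality $e^{6(\alpha+\beta)}\le\frac12(e^{12\alpha}+e^{12\beta})$ gives

$$\sum_i\mu_i\,(e^{6\epsilon_i}-1)\le s\qquad\text{for each }\mu\in\{\nu,\nu^\circ,\bar\nu\}. \tag{13}$$

We first show that $p\in K_+$. If not, $p^\circ=(\theta^\circ,h^\circ)$ exists and $\langle a,h\rangle\le\langle a,h^\circ\rangle$. Since $p^\circ\in Q$, Eqs. 10, 11 and 13 give

$$D(\theta^\circ,\theta^\circ+h^\circ)\le e^2q(p^\circ)\le8T,$$

$$D(\theta,\theta+h^\circ)\le\sum_ie^{1+\epsilon_i}k_iu_i(p^\circ)^2\le e(1+s)\,q(p^\circ)\le8T.$$

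Thus $\langle a,h\rangle\le\omega_\theta(a,8T)$, contrary to the hypothesis.

Next, Eq. 13 gives $\sum_i\nu_i\epsilon_i\le s<1$, so $p\notin K_-$. Therefore $\bar p$ exists and $q(\bar p,p)\ge q(\bar p)\ge T$.

Now take independent $W\sim\mathcal N(\theta,I)$ and $W'\sim\mathcal N(\theta+h,I)$. Summing Eq. 12 over $i$ and using Eq. 13 for $\bar\nu$,

$$\mathbb E\,G_p(f^\xi)\ge s\,q(\bar p,p)-2C_0s^2q(\bar p)\ge sT/2.$$

This law of $(W,W')$ has Kullback–Leibler divergence $\frac12(\|\theta\|^2+\|\theta+h\|^2)\le2\|p\|^2$ from the standard Gaussian. A change of measure and Jensen's inequality give

$$\log\mathbb E_{W,W'\sim\mathcal N(0,I)}\,e^{G_p(f^\xi)}\ge sT/2-2\|p\|^2.$$

This holds for every good $\xi$, and Lemma 4 gives these guesses mass at least $\frac12e^{-C\|p\|^2}$. □

### Proof of Theorem 1

*The estimator.* For $g\in\mathbb R^d$, let $[g]$ be its rounding to a lattice fine enough that $\|[g]-g\|\le\frac12$. Let $\pi$ be the equal mixture of two distributions: the uniform distribution on the $\pm a_j$, and the law of $\Sigma^{1/2}[g]$ for $g\sim\mathcal N(0,I)$. It has countable support.

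Draw $a\sim\pi$, and draw an integer $T\ge1$ with probability $1/(T(T+1))$. Then draw $f\sim\Pi_{a,T}$ and multiply it by an independent uniform sign. Call the resulting symmetric law $\Pi$. With $z_i=\langle x_i,\theta\rangle$, set

$$\mathcal E(\theta)=\int\exp\Big\{\sum_i\big(f_iy_i-A(z_i+f_i)+A(z_i)\big)\Big\}\,\Pi(df),\qquad\mathcal C=\{\theta\in\Theta:\mathcal E(\theta)\le1/\delta\}. \tag{14}$$

The integrand is the likelihood ratio of the margins $z+f$ to the margins $z$. It has mean one under $P_\theta$, so Markov's inequality gives $\theta^\star\in\mathcal C$ with probability at least $1-\delta$. It is also bounded by $1/P_\theta(y)$, so $\mathcal E$ is continuous and $\mathcal C$ is compact. Let $\tilde\theta$ be a point of least norm in $\mathcal C$, or any point of $\Theta$ if $\mathcal C$ is empty.

*A deterministic bound.* Suppose $\theta^\star,\theta'\in\mathcal C$. Put $h=\theta'-\theta^\star$ and $p=(\theta^\star,h)$. Replace $f$ by $-f$ in $\mathcal E(\theta')$ and apply Cauchy–Schwarz. The labels cancel, leaving

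$$\frac1\delta\ge\sqrt{\mathcal E(\theta^\star)\,\mathcal E(\theta')}\ge\int e^{G_p(f)}\,\Pi(df).$$

Let $t$ be any number at least $1+\log(1/\delta)+\max\{\|\theta^\star\|^2,\|\theta'\|^2\}$. For a constant $C_1\ge8$, put

$$\mathcal A_t=\{a:\langle a,h\rangle>\omega_{\theta^\star}(a,C_1t)\}.$$

Proposition 6 applies to every $a\in\mathcal A_t$ with $T=\lfloor C_1t/8\rfloor$. Since $\|p\|^2\le5t$,

$$e^t\ge\pi(\mathcal A_t)\,\frac{e^{cT-Ct}}{4T(T+1)}.$$

For a sufficiently large absolute $C_1$, this yields

$$\pi(\mathcal A_t)\le e^{-4t}. \tag{15}$$

When $\theta'=\tilde\theta$ we have $\|\theta'\|\le\|\theta^\star\|$, so the $t$ of the theorem is admissible. For an arbitrary $\theta'\in\mathcal C$, its version with $S$ is admissible.

*Contrasts.* Use Eq. 15 at level $t+\log m$. Each $\pm a_j$ has mass at least $1/(4m)>e^{-4(t+\log m)}$, so none of them lies in $\mathcal A_{t+\log m}$. This is Eq. 5.

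*Quadratic loss.* Put $b=\Sigma^{1/2}h$ and assume $b\ne0$. Let $g\sim\mathcal N(0,I)$ and $g'=g+\sqrt t\,b/\|b\|$. The density of the law of $g'$ with respect to that of $g$ has second moment $e^t$. By Cauchy–Schwarz and Eq. 15,

$$\mathbb P\big(\Sigma^{1/2}[g']\in\mathcal A_t\big)\le(2e^{-4t}e^t)^{1/2}<\tfrac13.$$

Also $\mathbb P(\langle g,b\rangle<0)=\frac12$ and $\mathbb P(\|g\|_\Gamma^2>10\operatorname{tr}\Gamma)\le\frac1{10}$. Some $g$ therefore avoids all three events. For this $g$, Eq. 4 gives

$$\big(\sqrt t-\tfrac12\big)\|b\|\le\langle[g'],b\rangle\le\sqrt{8C_1t}\,\|[g']\|_\Gamma\le\sqrt{8C_1t}\Big(\sqrt{10\operatorname{tr}\Gamma}+\big(\sqrt t+\tfrac12\big)\sqrt{\lambda_{\max}(\Gamma)}\Big).$$

Since $t\ge1$, this is Eq. 6. □

### Proof of Theorem 2

Write $F=F(\theta^\star)$, $\lambda=\lambda_{\min}(F)$, $r=r_\delta(\theta^\star)$, $z_i=\langle x_i,\theta^\star\rangle$ and $c_i=\sigma'(z_i)$. In this proof $t=1+\log(1/\delta)$. Then $t/\lambda\le r^2\le1$, so $\lambda\ge t\ge1$. Define

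$$g=\sum_i\xi_i,\qquad\xi_i=(y_i-\sigma(z_i))F^{-1}x_i,\qquad N_4(h)=\Big(\sum_ic_i\langle x_i,h\rangle^4\Big)^{1/4}.$$

Because $\|x_i\|\le1$, we have $N_4(h)^2\le\|h\|\,\|h\|_F\le\|h\|_F^2/\sqrt\lambda$.

*Moments.* We have $\mathbb E\|g\|^2=\operatorname{tr}F^{-1}$. Put $\alpha_{ij}=x_i^\top F^{-1}x_j$. Then $|\alpha_{ij}|\le\|F^{-1}x_i\|$ and $\sum_jc_j\alpha_{ij}^2=\alpha_{ii}\le1$. A centred Bernoulli variable has fourth moment at most its variance, so

$$\mathbb E\langle x_i,g\rangle^4\le3\alpha_{ii}^2+\sum_jc_j\alpha_{ij}^4\le4\|F^{-1}x_i\|^2.$$

Summing with weights $c_i$ gives $\mathbb EN_4(g)^4\le4\operatorname{tr}F^{-1}$.

*Concentration.* We use Talagrand's inequality in the following form (Klein & Rio, 2005, Theorem 1.1). Let $N$ be a norm, and let $\xi_i$ be independent centred vectors with sum $g$. Suppose $N(\xi_i)\le b_0$, and $\sum_i\mathbb E\varphi(\xi_i)^2\le\varsigma^2$ for every linear functional $\varphi\le N$. Then, with probability at least $1-e^{-t}$,

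$$N(g)\le C\big(\mathbb EN(g)+\varsigma\sqrt t+b_0t\big).$$

Here we may take $\varsigma=\max_{\|h\|_F\le1}N(h)$ and $b_0=\varsigma/\sqrt\lambda$, so $b_0t\le\varsigma\sqrt t$. Apply the inequality to the Euclidean norm and to $N_4$. Using $\lambda\operatorname{tr}F^{-1}\ge1$, we obtain with probability at least $1-\delta$

$$\|g\|\le C_2r,\qquad N_4(g)^2\le C\big(\sqrt{\operatorname{tr}F^{-1}}+t/\sqrt\lambda\big)\le C_2r^2\sqrt\lambda. \tag{16}$$

*Localisation.* Work on this event. Let $\beta=4C_2r^2\sqrt\lambda$ and take any $b$ with $\|b\|_F=\beta$. For $r$ small enough, $\|g+b\|\le C_2r+4C_2r^2\le1$. For $|u|\le1$,

$$|\sigma(z_i+u)-\sigma(z_i)-c_iu|\le c_i(e^{|u|}-1-|u|)\le c_iu^2.$$

The log-likelihood $\ell$ has $\nabla\ell(\theta^\star)=Fg$. By Cauchy–Schwarz and Eq. 16,

$$\langle\nabla\ell(\theta^\star+g+b),b\rangle\le-\beta^2+\beta N_4(g+b)^2\le-\beta^2+\beta\Big(\frac\beta2+\frac{2\beta^2}{\sqrt\lambda}\Big)=-\beta^2\Big(\frac12-8C_2r^2\Big).$$

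This is negative for small $r$. The strictly concave function $\ell$ thus has its unique global maximiser in the ellipsoid $\|\theta-\theta^\star-g\|_F<\beta$. Hence $\|\hat\theta-\theta^\star\|\le C_2r+4C_2r^2\le Cr$. □

### Proof of Theorem 3

For any event $E$, Cauchy–Schwarz gives Le Cam's inequality

$$P_\theta(E)+P_{\theta'}(E^c)\ge\sum_y\min\{P_\theta(y),P_{\theta'}(y)\}\ge\tfrac12e^{-2D(\theta,\theta')}. \tag{17}$$

*(a)* When $D\le t_\delta$, the right side is at least $3.5\delta$. For the first claim, take a pair attaining the global modulus, and let $E$ be the event that the estimate is closer to the value at $\theta'$.

For the second claim, let $h$ attain $\omega_\theta(a,t_\delta)$. Then $h\in2\Theta$, so $\theta'=\theta+h/4\in\Theta$. For $\alpha\ge0$, each summand of $D(\theta,\theta+\alpha h)$ has derivative

$$\tfrac{u_i}2\big[\sigma(z_i+\alpha u_i)-\sigma(z_i+\alpha u_i/2)\big]\ge0,$$

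so $D(\theta,\theta')\le t_\delta$. By Eq. 17 and coverage at $\theta'$, the interval contains $\langle a,\theta'\rangle$ with $P_\theta$-probability at least $2.5\delta$. By coverage at $\theta$, it contains both values with probability at least $1.5\delta$.

*(b)* Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $F=F(\theta_0)$, with orthonormal eigenvectors $v_j$.

First take $h=\rho_1v_1$, where $\rho_1=\min\{1,\sqrt{\log(1/\delta)/\lambda_1}\}$. Eq. 10 gives $D(\theta_0,\theta_0+h)\le\frac e8\log(1/\delta)$. The right side of Eq. 17 is then at least $\frac12\delta^{e/4}>2\delta$. So at one of the two points the error is at least $\rho_1/2$ with probability greater than $\delta$.

Next let $\beta=\frac12\min\{1,(\operatorname{tr}F^{-1})^{-1/2}\}$ and

$$\theta_\tau=\theta_0+\beta\sum_j\tau_j\lambda_j^{-1/2}v_j,\qquad\tau\text{ uniform on }\{\pm1\}^d.$$

These points lie at distance $\rho_2=\frac12\min\{1,\sqrt{\operatorname{tr}F^{-1}}\}$ from $\theta_0$. Two that differ in one sign have $D\le\frac{\sqrt e}8\cdot4\beta^2\le\frac{\sqrt e}{8}$. By Eq. 17, the sign of the estimate's $v_j$-coordinate relative to $\theta_0$ differs from $\tau_j$ with probability at least $0.16$.

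Let $U\in[0,1]$ be the fraction of wrong signs, weighted by $\lambda_j^{-1}$. The squared error is at least $\rho_2^2U$. Since $\mathbb EU\ge0.16$, we have $\mathbb P(U\ge0.08)\ge0.08>\delta$, and the same holds for some fixed $\tau$. The claim follows because $c\rho\le\max\{\rho_1,\rho_2\}\le\rho$.

*(c)* Consider $d$ labels with free margins $z\in[0,1]^d$, and weights $w\in[0,1]^d$ with $\sum_iw_i\ge d/2$. Define $\bar z$ by $\sigma(\bar z)=\frac12(\sigma(0)+\sigma(1))$. Strict concavity of $\sigma$ on $[0,1]$ gives $\gamma:=\frac12-\bar z>0$.

The labels have the same law when $z=\bar z\mathbf 1$ and when $z$ is uniform on $\{0,1\}^d$. In the second case, Hoeffding's inequality gives

$$\langle w,z\rangle\ge\langle w,\bar z\mathbf 1\rangle+\gamma d/4$$

except with probability $e^{-\gamma^2d/8}$, which is at most $1/3$ for large $d$.

If the estimate of $\langle w,z\rangle$ is at least $\langle w,\bar z\mathbf 1\rangle+\gamma d/8$ with probability at least $1/3$, it errs by at least $\gamma d/8$ with that probability at $\bar z\mathbf 1$. Otherwise it errs by at least $\gamma d/8$ with probability at least $1/3$ under the uniform prior, and hence at some point of $\{0,1\}^d$.

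Now give responses $j=0,\dots,d$ the features $e_1+\dots+e_j$, and compare consecutive responses once. Then $x_i=e_i$, $L=I$ and $z=\theta$. The last response has $(a_v)_i=i/(d+1)$. These weights sum to $d/2$ and give $R(v)\le d$, which proves (c).

*(d)* Let $v_1$ be a unit eigenvector of $L$ for $\lambda_{\min}(L)$, and let $O$ be orthogonal with $Ov_1=\mathbf 1/\sqrt d$. Take the $x_i$ to be the rows of $OL^{1/2}$. They have norm at most one and Laplacian $L$. The margins $z=OL^{1/2}\theta$ are free, and $\langle\mathbf 1,z\rangle=\sqrt{d\,\lambda_{\min}(L)}\,\langle v_1,\theta\rangle$. The argument for (c) with $w=\mathbf 1$ gives the result. □
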